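# With Cells of Fixed Size, the Squared Wasserstein–Bures Estimator Detects Every Dependence of a Square-Integrable Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity measures based on optimal transport are estimated by splitting one sample into cells, and an input is often judged relevant when its estimate exceeds that of a dummy variable. We ask what this comparison measures when the number $k\ge2$ of points per cell stays fixed. We consider squared distances between empirical measures and square-integrable outputs in $\mathbb R^d$. The Wasserstein–Bures measure sees only two moments. Yet the limiting excess of its estimator over the dummy is nonnegative, vanishes only under independence, and is maximal only under functional dependence. For a bounded output whose dependence first appears in moments of order $r\ge3$, the excess has exact order $k^{2-2\lceil r/2\rceil}$.

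The cause is a Loewner-type theorem. Let $f$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$. The expected trace of $f$ applied to a sample covariance matrix is concave in the sampling law, for all dimensions and sample sizes, exactly when $xf'(x)$ is operator monotone. The concavity is then strict unless $f$ is affine. The exact quadratic transport estimator behaves in the opposite way: it can place a relevant input below the dummy, unless $d=1$ or $d=k=2$.

## 1 Introduction

Analysts who work with simulators need to separate the inputs that affect a multivariate response from those that do not. Borgonovo et al. [preprint, 2025a] address this task through the expected transport cost between the law of the output and its conditional law given an input. Their given-data estimators sort the sample by the input, cut it into cells, and compare each cell with the pooled sample. The comparison is made either by solving a transport problem or by the much cheaper Wasserstein–Bures formula. At the population level the trade-off is clear. The transport measure vanishes only under independence, whereas the Wasserstein–Bures measure misses any dependence that leaves means and covariances unchanged.

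Both estimators are biased, so in practice they are read against the estimate for a dummy input that is independent of the output [Chiani et al., 2025]. This raises a question that seems not to have been studied. *For a given cell size, does a relevant input score above the dummy?*

The answer reverses the population picture. For square-integrable outputs, the squared Wasserstein–Bures estimator asymptotically places every relevant input strictly above the dummy, for every cell size $k\ge2$ and in every dimension. Its bias carries the information that the formula discards. We find how fast this information fades with $k$ for bounded outputs, and we identify all smooth spectral functions of the covariance that behave in the same way. For the exact quadratic solver, we determine the dimensions and cell sizes in which a relevant input can fall below the dummy.

Section 2 recalls the background. Section 3 states the results on fixed cell sizes, and Section 4 connects them with estimation. Section 5 concludes. The proofs are in Appendix A.

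## 2 Related Literature and Theoretical Foundations

We first fix notation and then discuss the closest earlier results.

### 2.1 Transport-Based Sensitivity Measures

Let $\mathscr P_2$ be the set of laws on $\mathbb R^d$ with finite second moment. The mean and covariance of $\mu\in\mathscr P_2$ are $m_\mu$ and $\Sigma_\mu$. The output $Y$ has law $\nu\in\mathscr P_2$, and $X$ is an input or a group of inputs. A separation $\zeta$ between laws defines the sensitivity measure $\xi^\zeta(X)=\mathbb E[\zeta(\nu,\mathbb P_{Y|X})]$.

We consider the squared Wasserstein distance $\zeta=W_2^2$ and, for $\varepsilon\ge0$,

$$\mathrm{WB}_\varepsilon^2(\nu,\mu)=|m_\nu-m_\mu|^2+\operatorname{Tr}(\Sigma_\nu+\Sigma_\mu)-\operatorname{Tr}f_\varepsilon\big(\Sigma_\nu^{1/2}\Sigma_\mu\Sigma_\nu^{1/2}\big),\tag{1}$$

where

$$f_\varepsilon(x)=\int_0^x\frac{4\,da}{\varepsilon+\sqrt{\varepsilon^2+16a}}.$$

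Since $f_0(x)=2\sqrt x$, the case $\varepsilon=0$ is the squared Wasserstein–Bures semimetric $\mathrm{WB}^2$ [Gelbrich, 1990]. For $\varepsilon>0$, (1) agrees up to an additive constant with the Gaussian entropic cost of Janati et al. [2020], as used in Borgonovo et al. [preprint, Equation (36)]. We work with squared distances throughout, as in Remark 6 of that paper and in Chiani et al. [2025].

For a cell $\mathbf y=(y_1,\dots,y_k)$, we write $\hat\mu_{\mathbf y}$ for the empirical measure and

$$\widehat\Sigma(\mathbf y)=\frac1k\sum_{i=1}^k(y_i-\bar y)(y_i-\bar y)^T$$

for its covariance. Suppose that a sample of size $N=Mk$, with empirical output law $\hat\nu_N$, is split according to $X$ into cells $\mathbf y^1,\dots,\mathbf y^M$. The given-data estimator is

$$\hat\xi^\zeta(X)=\frac1M\sum_{m=1}^M\zeta(\hat\nu_N,\hat\mu_{\mathbf y^m}).\tag{2}$$

The consistency results of Borgonovo et al. [preprint] let the cells grow with $N$. Wiesel [2022] and Mordant and Segers [2022] study related dependence coefficients.

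### 2.2 Convexity and Small Cells

Borgonovo et al. [2025b] explain how convexity of a separation leads to the standard properties of a measure of association. We apply that principle to the expectation of an estimator.

Comparing pairs of neighbouring observations is the idea behind the coefficient of Chatterjee [2021] and its kernel extensions [Deb et al., 2020]. For $k=2$ and $\varepsilon=0$, our net score is a multiple of one of the latter coefficients, and its positivity is the energy inequality [Székely and Rizzo, 2013, Lyons, 2013]. The positive results below are new for $k\ge3$.

In dimension reduction, Li and Zhu [2007] show that slices of fixed size make a covariance-based estimator inconsistent, and they seek to remove the bias. Pronzato et al. [2017] obtain concave dispersion functionals from expected squared volumes of random simplices. Those functionals depend on the law only through its covariance, so they cannot characterize independence.

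Two ingredients of our proofs have precedents. Dughmi [2011] proves concavity of an expectation over $k$ independent draws by averaging discrete Hessians, and Lemma 10 uses the same device. Bapat [1988] shows that a symmetric matrix with positive entries and one positive eigenvalue has a conditionally negative definite entrywise logarithm. Identity (8) is an explicit, strict form of this phenomenon for covariance determinants.

## 3 Sensitivity Measures at Fixed Cell Size

This section has four parts. The first defines the object of study, the second treats general spectral statistics, and the last two treat the Wasserstein–Bures formula and the exact solver.

### 3.1 The Net Score

**Definition 1.** *For $k\ge2$, let $\zeta_k(\mu)=\int\zeta(\nu,\hat\mu_{\mathbf y})\,d\mu^{\otimes k}(\mathbf y)$. The score and the net score of $X$ are*

$$\xi_k^\zeta(X)=\mathbb E[\zeta_k(\mathbb P_{Y|X})],\qquad \Delta_k^\zeta(X)=\xi_k^\zeta(X)-\zeta_k(\nu).$$

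The subtracted term is the score of a dummy. Section 4 shows that $\xi_k^\zeta(X)$ is the limit of (2) when $k$ is fixed and $M\to\infty$.

For a function $f$ on $[0,\infty)$, put

$$V_k^f(\mu)=\int\operatorname{Tr}f\big(\widehat\Sigma(\mathbf y)\big)\,d\mu^{\otimes k}(\mathbf y).$$

The first two terms of (1) add up to $\operatorname{Tr}\Sigma_\nu+\int|y-m_\nu|^2d\mu$. This is affine in $\mu$ and cancels in the net score. Hence

$$\Delta_k^{\mathrm{WB}^2_\varepsilon}(X)=V_k^{f_\varepsilon}(\mathbb P_Z)-\mathbb E\big[V_k^{f_\varepsilon}(\mathbb P_{Z|X})\big],\qquad Z=\Sigma_\nu^{1/2}(Y-m_\nu).\tag{3}$$

The sign of the net score is therefore a question about the concavity of $V_k^f$ along mixtures.

### 3.2 Spectral Statistics of the Sample Covariance

A function $g$ on $(0,\infty)$ is operator monotone if $0\prec A\preceq B$ implies $g(A)\preceq g(B)$ for symmetric matrices of every size.

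**Theorem 2.** *Let $f$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $f(0)=0$. The following are equivalent.*

1. *For all $d\ge1$ and $k\ge2$, the functional $V_k^f$ is concave on the finitely supported laws on $\mathbb R^d$.*
2. *The function $xf'(x)$ is operator monotone.*
3. *For some $b\ge0$ and some nonnegative measure $\rho$ on $(0,\infty)$,*
$$f(x)=bx+\int\log(1+x/t)\,\rho(dt).\tag{4}$$

*If these conditions hold and $f$ is not linear, then $V_k^f$ is finite and strictly concave on $\mathscr P_2$, for all $d\ge1$ and $k\ge2$.*

Theorem 2 gives a dichotomy. Suppose that $V_k^f(\mathbb P_Z)-\mathbb E[V_k^f(\mathbb P_{Z|X})]$ is nonnegative in all dimensions, for all cell sizes and for all finitely supported pairs $(X,Z)$. If $f$ is linear, this difference is a multiple of $\mathbb E|\mathbb E[Z|X]-\mathbb EZ|^2$, the numerator of the generalized Sobol' index of Gamboa et al. [2014]. In every other case it detects all dependence.

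The condition is much stronger than its population counterpart. The map $\mu\mapsto\operatorname{Tr}f(\Sigma_\mu)$ is concave for every increasing concave $f$. By contrast, $x^p$ with $0<p\le1$ and $\log(1+x)$ satisfy item 2, while $x/(1+x)$ and $1-e^{-x}$ do not.

### 3.3 The Wasserstein–Bures Case

Every $f_\varepsilon$ has the form (4), which leads to our main statement on sensitivity measures.

**Theorem 3.** *Let $\mathbb E|Y|^2<\infty$, $k\ge2$ and $\varepsilon\ge0$, and write $\Delta_k=\Delta_k^{\mathrm{WB}^2_\varepsilon}$. For all inputs $X$ and $X'$:*

1. *$\Delta_k(X)\ge0$, with equality if and only if $X$ and $Y$ are independent;*
2. *$\Delta_k(X)\le\Delta_k(X,X')$, with equality if and only if $Y$ and $X'$ are conditionally independent given $X$;*
3. *$\Delta_k(X)\le\Delta_k(Y)$, with equality if and only if $Y$ is almost surely a measurable function of $X$.*

*For $\varepsilon=0$, moreover, $\Delta_k(X)\to\xi^{\mathrm{WB}^2}(X)$ as $k\to\infty$.*

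For nonconstant $Y$, the ratio $\Delta_k(X)/\Delta_k(Y)$ is thus a dependence coefficient in $[0,1]$ with the zero-independence and max-functionality properties. The inputs may be dependent, and $k$ may be smaller than $d$.

**Example 4.** Let $Y=XT$, where $X=\pm1$ is a fair sign and $T$ is independent of $X$, with $\mathbb P[T=-1]=2/3$ and $\mathbb P[T=2]=1/3$. Both conditional laws have mean $0$ and variance $2$, so $\xi^{\mathrm{WB}^2}(X)=0$. Now $V_2^{f_0}$ is the mean distance between two independent draws. For $Y$, this distance is $14/9$ unconditionally and $4/3$ given $X$. With $\varepsilon=0$, we obtain $\Delta_2(X)/\Delta_2(Y)=1/7$.

In this example the net score is positive for every $k$ but tends to zero. The next result gives the rate.

**Theorem 5.** *Let $Y$ be bounded and $\varepsilon\ge0$. Let $r$ be the least order for which $\mathbb E[Y^{\otimes r}|X]$ is not almost surely constant. Assume $3\le r<\infty$, and put $q=\lceil r/2\rceil$. Then*

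$$\lim_{k\to\infty}k^{2q-2}\,\Delta_k^{\mathrm{WB}^2_\varepsilon}(X)$$

*exists, is positive and finite, and is given by (11). If $d=1$, $\varepsilon=0$ and $r\in\{3,4\}$, the limit equals*

$$\mathbb V[Y]\Big(\tfrac34\,\mathbb V[\gamma_3(X)]+\tfrac{15}{64}\,\mathbb V[\gamma_4(X)]\Big),\tag{5}$$

*where $\gamma_3(X)$ and $\gamma_4(X)$ are the conditional skewness and kurtosis of $Y$.*

The cell size therefore acts as a filter on moments. The advective and diffusive parts of Borgonovo et al. [preprint] survive as $k\to\infty$. When they vanish, moments of orders three and four appear at scale $k^{-2}$, those of orders five and six at scale $k^{-4}$, and so on.

**Remark 6.** The divisor $k$ in $\widehat\Sigma$ matters. Suppose that $k-1$ is used instead, with $k=2$, $\varepsilon=0$, and $X=Y$ a Bernoulli variable of variance $v$. The score is then $2v$, while the dummy scores $\frac52v-2\sqrt2\,v^{3/2}$. The net score is negative for $0<v<1/32$.

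### 3.4 The Exact Solver

The measure $\xi^{W_2^2}$ has the zero-independence property [Borgonovo et al., preprint, Proposition 4]. Its net score need not even have the right sign.

**Theorem 7.** *Fix $d\ge1$ and $k\ge2$. The inequality $\Delta_k^{W_2^2}(X)\ge0$ holds for all $X$ and all square-integrable $Y$ in $\mathbb R^d$ if and only if $d=1$ or $d=k=2$. In every other case, it fails for some binary $X$ and finitely supported $Y$.*

The counterexample depends on $k$, so there is no conflict with consistency for growing cells. The failure also extends to the entropic transport problem with quadratic cost and any fixed penalty $\varepsilon$. On a cell of size $k$, its value lies between $W_2^2$ and $W_2^2+\varepsilon\log k$, so it suffices to multiply $Y$ by a large constant.

## 4 Estimation

Let $X$ be real-valued. A group of inputs can first be mapped into $\mathbb R$ by a Borel injection, which leaves the scores unchanged. Take $N=Mk$ independent copies of $(X,Y)$, sort them by $X$ with ties broken at random, and form cells of $k$ consecutive points.

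**Proposition 8.** *Let $\mathbb E|Y|^2<\infty$, and let $\zeta$ be $W_2^2$ or $\mathrm{WB}_\varepsilon^2$. For fixed $k\ge2$, $\hat\xi^\zeta(X)\to\xi_k^\zeta(X)$ in probability as $M\to\infty$.*

No smoothness of the conditional laws is needed. Now generate $J\ge1$ independent dummies, and declare $X$ relevant if its estimate strictly exceeds all $J$ dummy estimates.

**Corollary 9.** *In the setting of Proposition 8, an input independent of $Y$ is declared relevant with probability at most $1/(J+1)$. For $\zeta=\mathrm{WB}_\varepsilon^2$, every other input is declared relevant with probability tending to one. For $\zeta=W_2^2$ and the counterexamples of Theorem 7, that probability tends to zero.*

## 5 Conclusions

At fixed cell size, the squared Wasserstein–Bures estimator minus its dummy estimate converges to a full measure of dependence for square-integrable outputs, at the cost of linear algebra alone. The property comes from the operator monotonicity of the square root. The exact quadratic solver does not share it once $d\ge3$, or $d=2$ and $k\ge3$.

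Theorem 5 shows that small cells are needed for higher moments to contribute appreciably. Our counterexamples for the exact solver are perturbative, and they do not indicate how often the wrong sign occurs in applications. We have not treated unsquared distances, or the power of the dummy comparison when $k$ grows with $N$.

## A Proofs

Throughout, $\sigma$ and $\sigma'$ are finite signed measures of total mass zero whose variations have finite second moments. For a continuous symmetric function $h$ on $(\mathbb R^d)^k$, put

$$H(\mu)=\int h\,d\mu^{\otimes k},\qquad Q_\mu(\sigma,\sigma')=\int h\,d\big(\sigma\otimes\sigma'\otimes\mu^{\otimes(k-2)}\big),$$

and $Q_\mu(\sigma)=Q_\mu(\sigma,\sigma)$. We call the first two arguments of $h$ $y$ and $y'$. Terms that omit either of them do not contribute to $Q$. By symmetry,

$$\frac{d^2}{ds^2}H(\mu+s\sigma)=k(k-1)\,Q_{\mu+s\sigma}(\sigma).\tag{6}$$

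**Lemma 10.**

*(a) Suppose $|h(\mathbf y)|\le C(1+\sum_i|y_i|^2)$ and $\mathbb E|Z|^2<\infty$. Let $\mu_0=\mathbb P_{Z|X}$, $\mu_1=\mathbb P_{Z|X,X'}$, $\sigma=\mu_1-\mu_0$ and $\mu_s=\mu_0+s\sigma$. Then*

$$\mathbb EH(\mu_1)-\mathbb EH(\mu_0)=k(k-1)\,\mathbb E\int_0^1(1-s)\,Q_{\mu_s}(\sigma)\,ds.\tag{7}$$

*(b) Suppose that a law $\nu_*$ and a measure $\sigma$ are finitely supported, with $Q_{\nu_*}(\sigma)>0$. Then there are finitely supported laws $\nu$ and $\nu\pm s\sigma$ such that $H(\nu+s\sigma)+H(\nu-s\sigma)>2H(\nu)$. This remains true if $h$ depends continuously on the weights of the central law.*

*Proof.* (a) Apply Taylor's formula and (6). The first-order term $k\int h\,d(\sigma\otimes\mu_0^{\otimes(k-1)})$ is integrable. It has conditional mean zero given $X$, because $\mathbb E[\mu_1|X]=\mu_0$.

(b) Let $\nu$ be a mixture of $\nu_*$ with the uniform law on the support of $\sigma$. If the latter has a small positive weight, then $Q_\nu(\sigma)>0$ by continuity. For small $s$, the measures $\nu\pm s\sigma$ are laws, and (6) gives the claim. ∎

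### Proof of Theorem 2

**Item 3 implies item 1 and strict concavity.** Take $h=\operatorname{Tr}f(\widehat\Sigma)$. By (4), $f$ is nonnegative, nondecreasing and concave. Hence $f(x)\le f(1)(1+x)$, and $h$ has quadratic growth. All terms in (4) are nonnegative, so Fubini's theorem applies below.

The linear term of (4) contributes $-2bk^{-2}|\int y\,d\sigma|^2\le0$ to $Q_\mu(\sigma)$. Fix $t>0$ and $y_3,\dots,y_k$, and set

$$\Gamma_t=-\iint\log\det\big(I+\widehat\Sigma/t\big)\,d\sigma(y)\,d\sigma(y').$$

We claim that $\Gamma_t>0$ whenever $\sigma\ne0$.

For $k=2$, the integrand is

$$\log\Big(1+\frac{|y-y'|^2}{4t}\Big)=\int_0^\infty\big(1-e^{-s|y-y'|^2/(4t)}\big)\frac{e^{-s}}s\,ds.$$

The claim follows because Gaussian kernels have strictly positive Fourier transforms.

For $k\ge3$, let $w(y)=(1,y)\in\mathbb R^{1+d}$ and $D=\operatorname{diag}(0,I_d)$. Put

$$\widehat G=\frac1k\sum_{i=3}^kw(y_i)w(y_i)^T,\qquad B=tD+\widehat G.$$

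The matrix $B$ is positive definite. Define $u=(kB)^{-1/2}w$ and $\phi=u/\sqrt{1+|u|^2}$, and let a prime denote evaluation at $y'$. The matrix $B+k^{-1}(ww^T+w'w'^T)$ has top left entry $1$, and the Schur complement of that entry is $tI+\widehat\Sigma$. Therefore

$$\det(tI+\widehat\Sigma)=\det B\,\det(I+uu^T+u'u'^T)=\det B\,(1+|u|^2)(1+|u'|^2)\big(1-\langle\phi,\phi'\rangle^2\big).$$

Only the last factor involves both $y$ and $y'$. Expanding its logarithm gives

$$\Gamma_t=\sum_{n\ge1}\frac1n\Big|\int\phi^{\otimes2n}\,d\sigma\Big|^2.\tag{8}$$

Termwise integration is valid because the series $\sum_n\langle\phi,\phi'\rangle^{2n}/n$ has nonnegative terms and is at most $\log(1+|u|^2)$, which is $|\sigma|$-integrable.

Suppose that $\Gamma_t=0$. The image of $\sigma$ under the bounded map $y\mapsto\phi\phi^T$ then annihilates every polynomial, so it is zero by the Stone–Weierstrass theorem. This map is continuous. It is also injective, since the first column of $B^{1/2}\phi\phi^TB^{1/2}$ is a positive multiple of $(1,y)$. Hence $\sigma=0$, which proves the claim.

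It follows that $Q_\mu(\sigma)\le0$, and that

$$Q_\mu(\sigma)<0\quad\text{for all }\mu\in\mathscr P_2\text{ and }\sigma\ne0,\text{ if }\rho\ne0.\tag{9}$$

Both concavity statements now follow from (6).

**Item 1 implies item 2.** Let $g(x)=xf'(x)$. Write $g[x,x']$ for its divided difference, with $g[x,x]=g'(x)$. By Loewner's theorem, a $C^1$ function is operator monotone exactly when all matrices $(g[x_l,x_m])_{l,m}$ are positive semidefinite [Löwner, 1934, Bhatia, 1997, Chapter V].

Fix $k\ge3$ and put $\theta=1/(k-1)$. By item 1 and Lemma 10(b), $Q_{\delta_0}(\sigma)\le0$ for every finitely supported $\sigma$. After multiplication of its points by $k/\sqrt{k-1}$, the cell $(y,y',0,\dots,0)$ has covariance

$$yy^T+y'y'^T-\theta(yy'^T+y'y^T).$$

Let $x=|y|^2$, $x'=|y'|^2$ and $c=\langle y,y'\rangle$. The two possibly nonzero eigenvalues satisfy

$$\lambda_++\lambda_-=x+x'-2\theta c,\qquad\lambda_+\lambda_-=(1-\theta^2)(xx'-c^2).$$

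Thus $K(x,x',c)=f(\lambda_+)+f(\lambda_-)$ satisfies $\iint K\,d\sigma\,d\sigma\le0$ in every dimension.

For $x,x'>0$ and $c=0$, the eigenvalues are positive and distinct. Differentiating the two relations gives $\partial_c\lambda_\pm=\mp2\theta\lambda_\pm/(\lambda_+-\lambda_-)$, so

$$\partial_cK(x,x',0)=-2\theta\,g[\lambda_+,\lambda_-].$$

Take $x_1,\dots,x_n>0$, real numbers $\beta_1,\dots,\beta_n$, and $\tau\in(0,1)$. With orthonormal vectors $e_0,\dots,e_L$, let

$$\sigma=\frac1L\sum_{j=1}^L\sum_{l=1}^n\frac{\beta_l}{\sqrt{x_l}}\big(\delta_{y^+_{jl}}-\delta_{y^-_{jl}}\big),\qquad y_{jl}^\pm=\sqrt{x_l}\,\big(\sqrt{1-\tau}\,e_j\pm\sqrt\tau\,e_0\big).$$

Pairs of points with the same index $j$ contribute $O(1/L)$ to $\iint K\,d\sigma\,d\sigma$. Letting $L\to\infty$ yields

$$\sum_{l,m}\frac{\beta_l\beta_m}{\sqrt{x_lx_m}}\Big(K\big(x_l,x_m,\tau\sqrt{x_lx_m}\big)-K\big(x_l,x_m,-\tau\sqrt{x_lx_m}\big)\Big)\le0.$$

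Divide by $\tau$ and let $\tau\to0$. We obtain $\sum_{l,m}\beta_l\beta_m\,g[\lambda_+,\lambda_-]\ge0$, with the eigenvalues evaluated at $(x_l,x_m,0)$. As $k\to\infty$, we have $\theta\to0$, and these eigenvalues tend to the larger and the smaller of $x_l,x_m$. Since $g$ is $C^1$, it follows that $\sum_{l,m}\beta_l\beta_m\,g[x_l,x_m]\ge0$.

**Item 2 implies item 3.** The function $g$ is nondecreasing, and $\int_a^1g(x)\,dx/x=f(1)-f(a)$ has a finite limit as $a\downarrow0$. Hence $g(0+)=0$. An operator monotone function with $g(0+)=0$ has the form

$$g(x)=bx+\int\frac x{x+t}\,\rho(dt),$$

with $b\ge0$ and $\rho$ a nonnegative measure on $(0,\infty)$ [Bhatia, 1997, Chapter V]. Dividing by $x$ and integrating gives (4). ∎

### Proof of Theorem 3

For $\alpha\ge0$ and $\beta>0$,

$$\frac1{\alpha+\beta}=\frac2\pi\int_0^\infty\frac{s^2\,ds}{(s^2+\alpha^2)(s^2+\beta^2)}.$$

Take $\alpha=\varepsilon/4$ and $\beta=\sqrt{\alpha^2+x}$, and substitute $t=s^2+\alpha^2$. This gives

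$$f_\varepsilon'(x)=\int\frac{\rho_\varepsilon(dt)}{x+t},\qquad\rho_\varepsilon(dt)=\frac{\sqrt{(t-\varepsilon^2/16)_+}}{\pi t}\,dt.$$

So $f_\varepsilon$ has the form (4), with $b=0$ and $\rho_\varepsilon\neq0$.

The vector $Y-m_\nu$ lies almost surely in the range of $\Sigma_\nu$, so $Y$ and $Z$ determine each other. By (3), (7) and (9), $\Delta_k(X,X')\ge\Delta_k(X)$, with equality exactly when $\mathbb P_{Z|X,X'}=\mathbb P_{Z|X}$ almost surely. This is item 2. Item 1 is the case in which the first input is constant. Item 3 is the case $X'=Y$, where equality means $\mathbb P_{Z|X}=\delta_Z$ almost surely.

For the limit, draw the cell independently from $\mathbb P_{Z|X}$, given $X$. Then $\widehat\Sigma\to\operatorname{Cov}(Z|X)$ almost surely. The variables $\operatorname{Tr}f_0(\widehat\Sigma)\le2(d\operatorname{Tr}\widehat\Sigma)^{1/2}$ are bounded in $L^2$, so their expectations converge. The same holds without conditioning, and $\operatorname{Cov}Z=\Sigma_\nu^2$. Thus (3) tends to

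$$2\operatorname{Tr}\Sigma_\nu-\mathbb E\operatorname{Tr}f_0(\operatorname{Cov}(Z|X))=\xi^{\mathrm{WB}^2}(X).\qquad∎$$

### Proof of Theorem 5

Restricting to the affine hull of the support, we may assume that $\Sigma_\nu$ is invertible. We use the notation of (8), with the points now being values of $Z$. Let $\sigma=\mathbb P_{Z|X}-\mathbb P_Z$ and $\mu_s=\mathbb P_Z+s\sigma$. By (3) and (7),

$$\Delta_k(X)=k(k-1)\,\mathbb E\int_0^1(1-s)\iint\Gamma_t\,\rho_\varepsilon(dt)\,d\mu_s^{\otimes(k-2)}\,ds.\tag{10}$$

The constants below do not depend on $k$, $s$, $t$ or the value of $X$.

All the $\mu_s$ are supported in one ball. Since $r\ge3$, they share the moment matrix $G=\int ww^Td\mu_s=\operatorname{diag}(1,\Sigma_\nu^2)$. By Hoeffding's inequality, the event $\mathcal A_k=\{\|\widehat G-G\|\le k^{-1/4}\}$ fails with probability at most $Ce^{-c\sqrt k}$. The quantity

$$\int\Gamma_t\,\rho_\varepsilon(dt)=-\iint\operatorname{Tr}f_\varepsilon(\widehat\Sigma)\,d\sigma\,d\sigma$$

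is bounded. So the complement of $\mathcal A_k$ contributes less than any power of $1/k$ to (10).

Work on $\mathcal A_k$ with $k$ large. Put $R=B^{-1}$ and $R_\infty=\operatorname{diag}(k/(k-2),0)$. The Schur complement of the top left entry of $B$ is at least $(t+c)I$. Block inversion then gives $\|R-R_\infty\|\le C/(1+t)$. Define

$$T_n(R)=\iint\operatorname{Tr}\big[\big(R(ww^T+w'w'^T)\big)^n\big]\,d\sigma\,d\sigma.$$

For $R_\infty$ the integrand is constant, so $T_n(R_\infty)=0$. Hence $|T_n(R)|\le C^n/(1+t)$.

If $n<2q$, each term in the expansion of the power has at most $q-1$ factors $ww^T$ or at most $q-1$ factors $w'w'^T$. It therefore has degree at most $2q-2<r$ in one of the two variables, and $T_n(R)=0$. The series for the log-determinant now gives

$$k^{2q}\Gamma_t=k^{2q}\sum_{n\ge2q}\frac{(-1)^n}{nk^n}T_n(R)=\frac{T_{2q}(R)}{2q}+O\Big(\frac1{k(1+t)}\Big).$$

On $\mathcal A_k$, the matrix $R$ tends uniformly to $R_t=\operatorname{diag}(1,(tI+\Sigma_\nu^2)^{-1})$. Since $\int(1+t)^{-1}\rho_\varepsilon(dt)<\infty$, dominated convergence in (10) yields

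$$\lim_{k\to\infty}k^{2q-2}\Delta_k(X)=\frac1{4q}\int\mathbb E[T_{2q}(R_t)]\,\rho_\varepsilon(dt)<\infty.\tag{11}$$

To see that the limit is positive, keep only the term $n=q$ in (8). On $\mathcal A_k$, $\sqrt k\,\phi\to R_t^{1/2}w$ uniformly on the ball. Therefore

$$T_{2q}(R_t)\ge2\,\Big|\int(R_t^{1/2}w)^{\otimes2q}\,d\sigma\Big|^2.$$

The right side is positive whenever $\sigma$ has a nonzero moment of order at most $2q$. Since $r\le2q$, this happens with positive probability.

For (5), we may assume $\mathbb V[Y]=1$ by homogeneity. Let $\tau=1/(1+t)$, $v=(1,\sqrt\tau\,y)$ and $s_j=\int y^jd\sigma$, so that $s_0=s_1=s_2=0$. Then

$$T_4(R_t)=\iint\big(4|v|^2|v'|^2\langle v,v'\rangle^2+2\langle v,v'\rangle^4\big)\,d\sigma\,d\sigma=16\tau^3s_3^2+6\tau^4s_4^2.$$

With $\rho_0(dt)=dt/(\pi\sqrt t)$, we have $\int\tau^3d\rho_0=3/8$ and $\int\tau^4d\rho_0=5/16$. Also $\mathbb E[s_j^2]=\mathbb V[\gamma_j(X)]$ for $j=3,4$. Substituting in (11) gives (5). ∎

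### Proof of Theorem 7

We have $W_2^2(\nu,\hat\mu_{\mathbf y})=\int|z|^2d\nu+\frac1k\sum_i|y_i|^2-\frac2kh(\mathbf y)$, where

$$h(\mathbf y)=\max\Big\{\sum_{i=1}^k\int\langle y_i,z\rangle\,d\pi_i(z):\ \pi_i\text{ probability measures},\ \sum_i\pi_i=k\nu\Big\}.$$

We call $\pi_i$ the share of $y_i$. By Lemma 10(a), the net score is nonnegative if $Q_\mu(\sigma)\le0$ for all $\mu$ and $\sigma$. By Lemma 10(b), a counterexample exists if $Q_\nu(\sigma)>0$ for some finitely supported $\nu$ and $\sigma$. In that case, let a fair binary input select between the two laws that the lemma provides. Counterexamples persist in higher dimensions by embedding, so four cases suffice.

**Case $d=1$.** Monotone rearrangement gives $h=\sum_i\bar z_iy_{(i)}$, where the $y_{(i)}$ are in increasing order and $\bar z_1\le\dots\le\bar z_k$ are the means of the quantile blocks of $\nu$. So $h$ is a linear function plus a nonnegative combination of the sums of the $j$ largest entries. Such a sum equals

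$$\int_{\mathbb R}\Big(\min\big(j,\#\{i:y_i>t\}\big)-j\mathbf 1_{t<0}\Big)dt.$$

For fixed $y_3,\dots,y_k$, the integrand is a concave function $\psi$ of $\mathbf 1_{y>t}+\mathbf 1_{y'>t}$. Its integral against $\sigma\otimes\sigma$ is

$$\big(\psi(2)-2\psi(1)+\psi(0)\big)\,\sigma((t,\infty))^2\le0.$$

Hence $Q\le0$.

**Case $d=k=2$.** For $k=2$, in any dimension,

$$h(y,y')=\langle y+y',m_\nu\rangle+\max_{v\in P}\langle y-y',v\rangle,\tag{12}$$

where $P=\{m_\pi-m_\nu:\pi\text{ a probability measure},\ \pi\le2\nu\}$. The set $P$ is convex, and it is symmetric because $\pi$ can be replaced by $2\nu-\pi$.

The support function of a symmetric compact convex set in the plane is a nonnegative mixture of functions $|\langle\cdot,v\rangle|$ [Bolker, 1969]. On the line, $\iint|y-y'|\,d\sigma\,d\sigma=-2\int\sigma((t,\infty))^2dt\le0$. Hence $Q\le0$.

**Case $d=3$, $k=2$.** Let $\nu$ be uniform on $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. Then $P$ is the convex hull of the edge midpoints $\pm e_i$, so $h(y,y')=\|y-y'\|_\infty$.

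Let $\sigma$ be the uniform law on the two points $(\pm1,0,0)$ minus the uniform law on the four points $(0,\pm1,\pm1)$. Distinct points of the same group are at distance $2$, and points of different groups are at distance $1$. Thus $Q_\nu(\sigma)=1+\frac32-2>0$.

**Case $d=2$, $k\ge3$.** Let $a=(-2,4)$, $z_1=(1,0)$, $z_2=(0,1)$ and $z_3=(3,-1)$. For $0\le\eta\le1/3$, define $\nu$ by

$$k\nu=(1-\eta)\delta_a+\eta(\delta_{z_1}+\delta_{z_2}+\delta_{z_3})+(k-1-2\eta)\delta_0.$$

Let $p=(2,5)$ and $p'=(1,4)$. We need the following inner products.

| | $a$ | $z_1$ | $z_2$ | $z_3$ |
|---|---|---|---|---|
| $p$ | 16 | 2 | 5 | 1 |
| $p'$ | 14 | 1 | 4 | −1 |
| $a$ | 20 | −2 | 4 | −10 |

Let $\mathcal V$ contain one difference vector for each pair of the five points $0,a,z_1,z_2,z_3$. Call a function of $y$ a *ridge sum* if it is a sum of functions of the single variables $\langle y,v\rangle$, $v\in\mathcal V$. We compute $h$ when $y$ is near $p$, $y'$ is near $p$ or $p'$, and $y_3,\dots,y_k\in\{0,a\}$. The neighbourhoods do not depend on $\eta$.

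*(i) Some $y_i$ with $i\ge3$ equals $a$.* Each nonzero atom can be given to a point having the largest inner product with it, and the mass at $0$ completes the shares. Therefore

$$h=20(1-\eta)+\eta\sum_j\max\{\langle y,z_j\rangle,\langle y',z_j\rangle\},$$

which is a ridge sum in $y$.

*(ii) $y_3=\dots=y_k=0$, and $y'$ is near $p$.* Both $y$ and $y'$ have positive inner products with all nonzero atoms, whose total mass is $1+2\eta\le2$. At an optimum, they share all this mass together with mass $1-2\eta$ at $0$. Formula (12) applies to this shared measure. The set $P$ is now a symmetric polygon whose edges are parallel to vectors of $\mathcal V$, so it is a sum of segments in those directions. Again $h$ is a ridge sum in $y$.

*(iii) $y_3=\dots=y_k=0$, and $y'$ is near $p'$.* Mass at $z$ that is not given to $y$ yields at most $\langle y',z\rangle_+$ per unit. Hence

$$h\le k\int\langle y',z\rangle_+\,d\nu+\max_{\pi\le k\nu}\int\big(\langle y,z\rangle-\langle y',z\rangle_+\big)d\pi,$$

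where $\pi$ ranges over probability measures. At $(a,z_1,z_2,z_3,0)$, the last integrand is close to $(2,1,1,1,0)$. A maximizing $\pi$ therefore takes all of $a$ and one of the $z_j$. The bound is attained, because $y'$ can take what remains of $z_1$ and $z_2$, while $y_3=0$ takes what remains of $z_3$. Up to an affine function of $y$, we thus have $h=\eta\,\psi_{y'}(y)$, where

$$\psi_{y'}(y)=\max\{\langle y-y',z_1\rangle,\ \langle y-y',z_2\rangle,\ \langle y,z_3\rangle\}.$$

Next we choose two signed measures, independently of $\eta$. Let $p''=p'+\tau(2,1)$ with $\tau>0$ small, and let $\sigma'=\delta_{p'}-\delta_{p''}$. Then $\sigma'$ annihilates every function of $\langle\cdot,a\rangle$.

Since $z_1,z_2,z_3$ are affinely independent, the three affine functions in $\psi_{y'}$ agree at exactly one point. This point is $p$ when $y'=p'$, and it differs from $p$ when $y'=p''$. In the sense of distributions,

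$$\partial_s\partial_t(\partial_s+\partial_t)\max(0,s,t)=-\delta_0.$$

By an affine change of variables, differentiating $\psi_{y'}$ once along each of the three directions $(z_i-z_j)^\perp$ gives a nonzero multiple of the Dirac mass at that point. It follows that $\big(\prod_{v\in\mathcal V}\partial_{v^\perp}\big)(\psi_{p'}-\psi_{p''})$ is nonzero in every neighbourhood of $p$.

Difference quotients converge to derivatives in the sense of distributions. So some iterated finite difference, with one small step along each $v^\perp$ and with all its points near $p$, does not annihilate $\psi_{p'}-\psi_{p''}$. Let $\sigma$ be the finitely supported signed measure representing this difference. It annihilates every ridge sum.

For $\eta=0$ we have $h=\max_i\langle y_i,a\rangle$, which both $\sigma$ and $\sigma'$ annihilate. For general $\eta$, $h$ differs from this by $O(\eta)$ on bounded sets. Hence $Q_\nu(\sigma')=O(\eta)$. Moreover, some $y_i$ with $i\ge3$ lies outside $\{0,a\}$ only with probability $O(\eta)$. Such configurations contribute $O(\eta^2)$ to $Q_\nu(\sigma)$ and to $Q_\nu(\sigma,\sigma')$. By (i)–(iii),

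$$Q_\nu(\sigma)=O(\eta^2),\qquad Q_\nu(\sigma,\sigma')=\kappa\eta+O(\eta^2),$$

where $\kappa=(1-1/k)^{k-2}\int(\psi_{p'}-\psi_{p''})\,d\sigma\ne0$. For $|s|\le1$, we conclude that

$$Q_\nu(\sigma+s\sigma')=2s\kappa\eta+O(s^2\eta+\eta^2).$$

This is positive if we first choose $s$ small with the sign of $\kappa$, and then choose $\eta>0$ small. ∎

### Proof of Proposition 8

The function $h_\lambda(\mathbf y)=\zeta(\lambda,\hat\mu_{\mathbf y})$ is jointly continuous in $\mathbf y$ and $\lambda\in(\mathscr P_2,W_2)$. Its absolute value is at most $C(1+\int|z|^2d\lambda+\max_i|y_i|^2)$. Also, $W_2(\hat\nu_N,\nu)\to0$ almost surely.

Let $\chi$ be continuous and compactly supported, with values in $[0,1]$ and equal to one when $\max_i|y_i|\le L$. Almost surely, for large $N$, multiplying by $\chi$ changes (2) by at most

$$\frac{C'}N\sum_{j=1}^N(1+|Y_j|^2)\mathbf 1_{|Y_j|>L}.$$

The limit of this bound tends to zero as $L\to\infty$, and so does the corresponding change in $\xi_k^\zeta(X)$. Further, $\chi h_{\hat\nu_N}\to\chi h_\nu$ uniformly. It therefore suffices to treat cell averages of one fixed, bounded, uniformly continuous function $h$. Choose a bounded continuous modulus $\omega$, with $\omega(0)=0$, such that $|h(\mathbf y)-h(\tilde{\mathbf y})|\le\sum_i\omega(|y_i-\tilde y_i|)$.

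The randomized probability transform lets us assume that $X$ is uniform on $[0,1]$. We may then write $Y=F(X,U)$, with $U$ uniform and independent of $X$. Let $F_n$ be obtained by averaging $F$ in its first argument over dyadic intervals of length $2^{-n}$. Then $F_n\to F$ in $L^2$. Replacing $F$ by $F_n$ changes the cell average in $L^1$, and also its claimed limit, by at most $k\,\mathbb E\,\omega(|F-F_n|)$. This bound does not depend on $M$ and tends to zero.

For $F_n$, the cells are independent given the sampled values of $X$. All but at most $2^n$ cells lie within a single dyadic interval, and their outputs are independent draws from the conditional law on that interval. The proportion of cells in each interval tends to $2^{-n}$. Chebyshev's inequality completes the proof. ∎

### Proof of Corollary 9

Under independence, $X$ and the dummies induce independent uniform orderings of the outputs. The $J+1$ estimates are then exchangeable, which gives the bound $1/(J+1)$. In general, by Proposition 8, the estimate for $X$ minus each dummy estimate tends to $\Delta_k^\zeta(X)$ in probability. Theorems 3 and 7 give the remaining claims. ∎

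## References

R. B. Bapat. Multinomial probabilities, permanents and a conjecture of Karlin and Rinott. *Proceedings of the American Mathematical Society*, 102:467–472, 1988.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

E. D. Bolker. A class of convex bodies. *Transactions of the American Mathematical Society*, 145:323–345, 1969.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savaré. Probabilistic sensitivity with optimal transport. Preprint.

E. Borgonovo, A. Figalli, E. Plischke, and G. Savaré. Global sensitivity analysis via optimal transport. *Management Science*, 71(5), 2025a.

E. Borgonovo, A. Figalli, P. Ghosal, E. Plischke, and G. Savaré. Convexity and measures of statistical association. *Journal of the Royal Statistical Society, Series B*, 2025b.

S. Chatterjee. A new coefficient of correlation. *Journal of the American Statistical Association*, 116:2009–2022, 2021.

L. Chiani, E. Borgonovo, E. Plischke, and M. Tavoni. gsaot: an R package for optimal transport-based sensitivity analysis. arXiv:2507.18588, 2025.

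N. Deb, P. Ghosal, and B. Sen. Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768, 2020.

S. Dughmi. A truthful randomized mechanism for combinatorial public projects via convex optimization. arXiv:1103.0041, 2011.

F. Gamboa, A. Janon, T. Klein, and A. Lagnoux. Sensitivity analysis for multidimensional and functional outputs. *Electronic Journal of Statistics*, 8, 2014.

M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147:185–203, 1990.

H. Janati, B. Muzellec, G. Peyré, and M. Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. arXiv:2006.02572, 2020.

Y. Li and L.-X. Zhu. Asymptotics for sliced average variance estimation. *Annals of Statistics*, 35:41–69, 2007.

K. Löwner. Über monotone Matrixfunktionen. *Mathematische Zeitschrift*, 38:177–216, 1934.

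R. Lyons. Distance covariance in metric spaces. *Annals of Probability*, 41:3284–3305, 2013.

G. Mordant and J. Segers. Measuring dependence between random vectors via optimal transport. *Journal of Multivariate Analysis*, 189, 2022.

L. Pronzato, H. P. Wynn, and A. Zhigljavsky. Extended generalised variances, with applications. *Bernoulli*, 23, 2017. arXiv:1411.6428.

G. J. Székely and M. L. Rizzo. Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143:1249–1272, 2013.

J. Wiesel. Measuring association with Wasserstein distances. *Bernoulli*, 28:2816–2832, 2022.
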